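\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\ks}{\mathrm{KS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ext}{\mathrm{Ext}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cs}{\mathcal{S}}

\begin{document}
\title{Tight trade-offs between hardness and language compression for sets in PSPACE/poly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much hardness is needed to compress the sets $A$ in PSPACE/poly with polynomial-time distinguishing programs that have oracle access to $\an$. Vinodchandran and Zimand obtained programs of length $\log|\an|+O(\log n)$, assuming that E requires exponential-size circuits with PSPACE gates. We prove that this assumption is necessary for their bound, and we improve their theorem in two ways. First, length $\log|\an|+n^{\delta}$, for every $\delta>0$, is achievable if and only if P is not contained, even infinitely often, in any fixed polynomial space. Such an equivalence holds for a whole range of additive terms, and when the corresponding assumption fails, some set in PSPACE requires length $2\log|\an|-4$ infinitely often. Second, if E requires space or advice $2^{\epsilon m}$ at all large input lengths $m$, and $A$ is decidable with space and advice $O(n^c)$, then length $\log|\an|+(c/\epsilon)\log n+O(\log\log(n|\an|))$ suffices. If E is not that hard, some sparse set with these resources has a lower bound with the same coefficient $c/\epsilon$.
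\end{abstract}

\section{Introduction}

An element of a finite set $B$ can be named by its rank, which takes $\lceil\log|B|\rceil$ bits. Such a name is of little use if recognizing its owner requires an enumeration of $B$. The language compression problem asks how short the names can be when recognition must be fast. Sipser~\cite{Sip83} formalized it with the \emph{distinguishing complexity} $\cd^{t,B}(x)$, the least length of a program that runs in time $t$, may query $B$, and accepts no string other than $x$, which it does accept. The set $B$ is usually $\an$, the set of $n$-bit strings in a language $A$.

Sipser reached length $\log|\an|+O(\log n)$ in polynomial time by hashing, with the hash functions supplied for free as advice. Without advice, Buhrman, Fortnow, and Laplante~\cite{BFL01} reached $2\log|\an|+O(\log n)$, and Buhrman, Laplante, and Miltersen~\cite{BLM00} proved that some sets need the coefficient $2$. The coefficient drops to $1$ if a small fraction of the strings may be left out~\cite{BFL01,BMVZ18}, or if the programs may be nondeterministic~\cite{BLvM05}.

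For deterministic programs and all strings, the strongest result we know is due to Vinodchandran and Zimand~\cite{VZ13}, extending~\cite{Zim11}. They derandomized Sipser's construction with the generator of~\cite{IW97,KvM02} and obtained
\begin{equation}\label{e:vz}
\cd^{\poly,\an}(x)\le \log|\an|+O(\log n)
\end{equation}
for every $A$ in PSPACE/poly and every $x\in\an$. Their assumption, called $H_1$, is that some function in $\mathrm{E}=\mathrm{DTIME}[2^{O(m)}]$ requires circuits with PSPACE gates to have size $2^{\Omega(m)}$. The constant in~(\ref{e:vz}) is unspecified and depends on $A$. They also showed that~(\ref{e:vz}) does not extend to superpolynomial space.

\subsubsection*{Our Contribution}

We ask whether the coefficient $1$ can be obtained from a weaker assumption, and how large the additive term has to be. We answer with upper bounds and matching converses. Hardness below means hardness at all sufficiently large lengths. The precise statements are Theorems~\ref{t:sharp}, \ref{t:weak}, \ref{t:lowsharp}, and~\ref{t:lowweak}, and Corollary~\ref{c:equiv}.

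\medskip
\noindent\emph{Main Result.} {\em
\begin{itemize}
\item[(1)] Assume that for every $c$ some language in {\rm P} requires space more than $n^c$. Then for every $A$ in {\rm PSPACE/poly}, every $\delta>0$, and all $x\in\an$,
\[
\cd^{\poly,\an}(x)\le\log|\an|+O(n^{\delta}).
\]
Conversely, this conclusion implies the assumption.

\item[(2)] Let $\epsilon>0$ be rational, and assume that some function in {\rm E} requires space or advice $2^{\epsilon m}$. Then for every integer $c\ge1$, every $A$ decidable with space and advice $O(n^c)$, and all $x\in\an$,
\[
\cd^{\poly,\an}(x)\le\log|\an|+\frac{c}{\epsilon}\log n+O(\log\log(n|\an|)).
\]
If the assumption is false, some such $A$, with $|\an|\le\poly(n)$, needs an additive term $\frac c\epsilon\log n-O(\log\log n)$ infinitely often.

\item[(3)] The bound~(\ref{e:vz}) holds for all of {\rm PSPACE/poly} if and only if $H_1$ is true. If $H_1$ is false, some set in {\rm PSPACE} violates even the bound $(2-\eta)\log|\an|+O(\log n)$, for every $\eta>0$.
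\end{itemize}
}

The assumption in (1) follows from $H_1$, and we know of no implication in the other direction. It allows the hard instances to be arbitrary strings, whereas $H_1$ requires hard instances that carry only $O(\log n)$ bits of information. Parts (1) and (3) are two cases of one equivalence: up to a constant factor, the best additive term is the number of bits needed to write down a hard instance.

Part (2) sharpens~(\ref{e:vz}) under the same assumption, since $H_1$ is equivalent to the assumption in (2) for some $\epsilon>0$. For sets with $\log|\an|=n^{o(1)}$ it identifies the optimal coefficient of $\log n$. For larger sets the error term can be of order $\log n$, but its constant depends only on $\epsilon$, and not on $A$ or $c$.

Both upper bounds come from an unconditional statement, Theorem~\ref{t:list}: Sipser's advice can be replaced by any $N$-bit string that is somewhat harder than $\an$, at a cost of about $\log N$ bits. A generator with seed length $O(\log N)$ would lose the constant. Generators with nearly optimal seeds are known under much stronger hardness assumptions~\cite{DMOZ22,CT21}. We use instead the condenser of Kalev and Ta-Shma~\cite{KT22}, which outputs the derivatives of a polynomial at a point. Its analysis by interpolation and differential equations is theirs and builds on~\cite{GUV09,Kop15}. What we add is a reconstruction in small space, by Newton iteration~\cite{BK78}. Derivatives were used for algebraic generators in~\cite{GKSS22}, and other generators with small-space reconstruction are surveyed in~\cite{PT26}. For (1) we also use the computation-table argument presented by Miltersen~\cite{Mil01}.

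The converses come from an explicit version of the lower bound in~\cite{BLM00}. That proof uses incompressible strings and the bound on cover-free families from~\cite{DR82}. We keep its covering idea and replace both tools by pairwise independence. The resulting set is so easy to construct that it lies in PSPACE unless the assumption holds. In a related spirit, Hu, Lu, and Oliveira~\cite{HLO26} proved equivalences between lower bounds and coding theorems for Levin's Kt complexity. Their results concern samplable distributions and a different complexity measure.

\section{Preliminaries}

Logarithms are in base $2$. We identify a Boolean function on $\zo^n$, and a subset of $\zo^n$, with its truth table. The restriction of $f$ to $\zo^m$ is $f_m$. Space means work space.

We fix a universal oracle machine $U$, which takes a program and an input on separate tapes. It simulates any oracle machine with a constant increase in program length and a polynomial slowdown.

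\begin{definition}
$\cd^{t,B}(x)$ is the least length of a program $p$ such that, on every $v$, the computation $U^B(p,v)$ halts within $t(|v|)$ steps and accepts exactly when $v=x$. A language $A$ is \emph{compressible with excess $r(n)$} if there is a polynomial $t$ such that
\[
\cd^{t,\an}(x)\le\log|\an|+r(n)
\]
for all large $n$ and all $x\in\an$.
\end{definition}

We measure space and advice together by a variant of the complexity KS of~\cite{ABKMR06}. Fix a universal machine $V$ that simulates any machine with a constant-factor increase in space.

\begin{definition}
For a string $z=z_0\ldots z_{N-1}$, $\ks(z)$ is the least integer $s\ge\log N$ for which there is a program $\pi$ of length at most $s$ such that, for every $i<N$ written with $\lceil\log N\rceil$ bits, $V(\pi,i)$ outputs $z_i$ in space at most $s$.
\end{definition}

In particular, $\ks(B)\ge n$ for $B\subseteq\zo^n$. For an integer $c\ge1$, let $\cs_c$ be the class of languages $A$ with $\ks(\an)=O(n^c)$. These are the languages decidable with space and advice $O(n^c)$, so $\mathrm{PSPACE/poly}=\bigcup_c\cs_c$.

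\subsubsection*{Hardness assumptions}

Throughout, $\epsilon$ is a positive rational number.

\medskip
\noindent\underline{\emph{Assumption $H_1(\epsilon)$}}: Some $f$ in E has $\ks(f_m)\ge2^{\epsilon m}$ for all large $m$.
\medskip

The assumption $H_1$ of~\cite{VZ13} holds if and only if $H_1(\epsilon)$ holds for some $\epsilon$. Indeed, a circuit of size $s$ with gates for a PSPACE-complete set can be described with $\poly(s)$ bits and evaluated in space $\poly(s)$. In the other direction, the output of $V(\pi,i)$ in space $s$ is obtained from one query of length $\poly(s)$ to that set.

Call an integer function $\ell$ \emph{admissible} if it is nondecreasing, is computable from $1^n$ in polynomial time, is $o(n)$, and is at least $\log n$ for large $n$. The next two assumptions involve no advice.

\medskip
\noindent\underline{\emph{Assumption $H_2(\ell)$}}: For every $c$ there are $L\in\mathrm P$ and a constant $b$ such that every machine deciding $L$ uses, for all large $n$, space more than $n^c$ on some input $1^n0u$ with $|u|\le b\,\ell(n)$.

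\medskip
\noindent\underline{\emph{Assumption $H_3$}}: For every $c$ there is $L\in\mathrm P$ such that every machine deciding $L$ uses, for all large $n$, space more than $n^c$ on some input of length at most $n$.

\begin{lemma}\label{l:pad}
For every admissible $\ell$, $H_2(\ell)$ implies $H_3$. For every rational $\delta\in(0,1)$, $H_3$ implies $H_2(\lceil n^\delta\rceil)$.
\end{lemma}

\begin{proof}
Take $L$ from $H_2(\ell)$ for the exponent $c+1$. For large $n$, the hard input associated with $\lfloor n/2\rfloor$ has length at most $n$ and needs space more than $n^c$. This gives $H_3$.

For the second statement, let $c\ge1$, take $L$ from $H_3$ for an exponent larger than $c/\delta$, and put $L'=\{1^n0u: n\ge1,\ u\in L\}$. Suppose that $M$ decides $L'$ and, for infinitely many $n$, uses space at most $n^c$ on all $1^n0u$ with $|u|\le\lceil n^\delta\rceil$. To decide whether $u\in L$, run $M$ on $1^n0u$ for $n=1,2,\ldots$, abandoning a run when its space exceeds $n^c$, until a run finishes. This always halts. For infinitely many $n$ it uses space $O(n^c)$ on all inputs of length at most $\lceil n^\delta\rceil$, contrary to the choice of $L$.
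\end{proof}

The following lemma is the argument from~\cite{Mil01}, stated for individual inputs.

\begin{lemma}\label{l:table}
For every $L\in\mathrm P$ there are a polynomial-time computable function $\tau$ and a machine that decides $L$ using space $O(\ks(\tau(v)))$ on every input $v$.
\end{lemma}

\begin{proof}
Let $\tau(v)$ be the computation table on $v$ of a polynomial-time one-tape machine for $L$, with dimensions given by a fixed polynomial in $|v|$ and a fixed number of bits per cell. For $s=\lceil\log|\tau(v)|\rceil$ and then for successively larger $s$, try all programs $\pi$ of length at most $s$. Check that $V(\pi,\cdot)$ outputs a bit within space $s$ at every position, detecting loops with a counter. Check also that the resulting table starts with the initial configuration on $v$ and obeys the local transition rules. These checks take space $O(s)$. Only a program for $\tau(v)$ passes them, and one does so when $s=\ks(\tau(v))$. The answer is read from the last row.
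\end{proof}

\subsubsection*{Hash functions, extractors, and linear algebra}

A function $h$ \emph{isolates} $x$ in $B$ if $h(y)\ne h(x)$ for all $y\in B\setminus\{x\}$. We use a standard hash family. Given $n$ and $k$, let $e=k+\lceil\log n\rceil+2$. The field $\F_{2^e}$ can be constructed in time $\poly(e)$~\cite{Sho90}. For a $2e$-bit \emph{key} $\rho=(a,b)\in\F_{2^e}^2$ and $v\in\zo^n$, let $h_\rho(v)$ be the first $k+2$ bits of $b\sum_{i<n}v_ia^i$. Two distinct strings collide under a random key with probability at most $n2^{-e}+2^{-(k+2)}\le2^{-(k+1)}$. Hence, if $x\in B\subseteq\zo^n$ and $|B|\le2^k$, at least half of the keys isolate $x$ in $B$.

\begin{theorem}[Guruswami, Umans, and Vadhan~\cite{GUV09}]\label{t:guv}
For all $n_1\ge w$, with $w$ even, there is a function $\ext:\zo^{n_1}\times\zo^d\to\zo^{w/2}$ with $d=O(\log n_1)$, computable uniformly in polynomial time, with the following property. If $y$ is uniform on a set of at least $2^w$ strings and $\sigma$ is uniform and independent of $y$, then $\ext(y,\sigma)$ is within statistical distance $1/4$ of uniform.
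\end{theorem}

The next statement combines parallel algorithms for linear algebra~\cite{BGH82,Mul87} with the simulation of depth by space~\cite{Bor77}.

\begin{theorem}\label{t:linalg}
Given a prime $q$ and an $a\times b$ linear system over $\F_q$, one can compute a solution, and a nonzero vector in the kernel of its matrix, whenever these exist, in deterministic space $(\log(abq))^{O(1)}$.
\end{theorem}

\section{Main result}

This section proves the two upper bounds.

\begin{theorem}\label{t:sharp}
Assume $H_1(\epsilon)$. Then every $A\in\cs_c$ is compressible with excess
\[
\frac c\epsilon\log n+O(\log\log(n|\an|)),
\]
where the hidden constant depends only on $\epsilon$.
\end{theorem}

\begin{theorem}\label{t:weak}
Let $\ell$ be admissible and assume $H_2(\ell)$. Then every $A$ in {\rm PSPACE/poly} is compressible with excess $O(\ell(n))$. In particular, $H_3$ gives excess $n^\delta$ for every $\delta>0$.
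\end{theorem}

We derive both from the following statement, which needs no assumption.

\begin{theorem}\label{t:list}
There are a constant $c_0$ and a polynomial-time algorithm that, given $1^n$, $k\le n$, and a string $z$ of length $N\ge2$, outputs a list of at most $N\kappa^{c_0}$ keys, where $\kappa=k+\lceil\log n\rceil+\lceil\log N\rceil+2$. For every $B\subseteq\zo^n$ with
\begin{equation}\label{e:hard}
|B|\le2^k\qquad\text{and}\qquad\ks(z)>c_0\,\ks(B)+\kappa^{c_0},
\end{equation}
each $x\in B$ is isolated in $B$ by $h_\rho$ for some key $\rho$ on the list.
\end{theorem}

The central step is the reconstruction of $z$ from a small set that contains all the derivative vectors of the associated polynomial. We view $\F_q^w$ as a set of strings of length $w\lceil\log q\rceil$.

\begin{lemma}\label{l:reconstruct}
Let $N,w\ge2$, let $q$ be a prime with $wN<q\le2wN$, and let $z\in\zo^N$. Put $P(X)=\sum_{i<N}z_iX^i\in\F_q[X]$ and
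\[
J(\alpha)=\bigl(P(\alpha),P'(\alpha),\ldots,P^{(w-1)}(\alpha)\bigr).
\]
If $Z\subseteq\F_q^w$ has fewer than $2^w$ elements and contains $J(\alpha)$ for every $\alpha\in\F_q$, then
\[
\ks(z)\le O(\ks(Z))+(w+\log N)^{O(1)},
\]
with absolute constants.
\end{lemma}

\begin{proof}
For $R\in\F_q[Y_0,\ldots,Y_{w-1}]$ and $G\in\F_q[X]$, write $R[G]$ for the univariate polynomial $R(G,G',\ldots,G^{(w-1)})$. Write $\partial_i$ for the partial derivative in $Y_i$.

\smallskip
\noindent\emph{Step 1: a differential equation for $P$.}
Consider the matrix whose rows are indexed by the points of $\F_q^w$ and whose columns are indexed by the $2^w$ multilinear monomials. An entry is the value of the monomial at the point if the point is in $Z$, and is zero otherwise. The rank is at most $|Z|<2^w$. So the algorithm of Theorem~\ref{t:linalg} returns a nonzero multilinear polynomial $R$ that vanishes on $Z$. The polynomial $R[P]$ has degree at most $w(N-1)<q$ and vanishes on $\F_q$. Therefore $R[P]=0$.

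Start with $Q=R$. Since $Q\ne0$ and $Q[P]=0$, the polynomial $Q$ is not constant. Let $Y_r$ be the variable of highest index that occurs in it. By multilinearity, $\partial_rQ\ne0$. If $(\partial_rQ)[P]=0$, replace $Q$ by $\partial_rQ$ and repeat. Each repetition removes a variable, so the process ends with a multilinear $Q(Y_0,\ldots,Y_r)$ such that
\[
Q[P]=0\qquad\text{and}\qquad(\partial_rQ)[P]\ne0.
\]
Let $D$ be the set of variables in which $R$ was differentiated to obtain $Q$.

The degree of $(\partial_rQ)[P]$ is below $q$, so it takes a value $\gamma\ne0$ at some $\alpha\in\F_q$. Put $F(X)=P(X+\alpha)=\sum_j a_jX^j$, where $a_j=0$ for $j\ge N$. Differentiation commutes with the shift, and hence
\[
Q[F]=0\qquad\text{and}\qquad(\partial_rQ)[F](0)=\gamma.
\]

\smallskip
\noindent\emph{Step 2: doubling the precision.}
For $h\ge1$ let $F_h=\sum_{j<r+h}a_jX^j$. We show how to obtain $F_{2h}$ from $Q$ and $F_h$ by solving one linear system. Let $\Delta=F-F_h$. For each $i\le r$, the derivative $\Delta^{(i)}$ is divisible by $X^h$. Expanding $Q[F_h+\Delta]=0$ and dropping products of two or more such derivatives gives
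\begin{equation}\label{e:newton}
Q[F_h]+\sum_{i=0}^r(\partial_iQ)[F_h]\cdot\Delta^{(i)}\equiv0\pmod{X^{2h}}.
\end{equation}
The unknowns are the $a_j$ with $r+h\le j<\min(r+2h,N)$. For each such $j$, take the coefficient of $X^{j-r}$ in~(\ref{e:newton}). This is a linear equation whose coefficients are determined by $Q$ and $F_h$. A coefficient $a_{j'}$ of $\Delta$ can enter it through $\Delta^{(i)}$ only if $j'-i\le j-r$. Thus $j'\le j$, and $j'=j$ is possible only for $i=r$.

Since $F_h$ and $F$ agree through degree $r$, we have $(\partial_rQ)[F_h](0)=\gamma$. So $a_j$ appears in its equation with coefficient
\[
\gamma\cdot j(j-1)\cdots(j-r+1),
\]
where the product after $\gamma$ is $1$ if $r=0$. This is nonzero because $r<j<q$. The system is therefore triangular and nonsingular, and its solution gives $F_{2h}$. Starting with $F_1$, after $\lceil\log N\rceil$ doublings we have $F$.

\smallskip
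\noindent\emph{Step 3: the program for $z$.}
The program contains a program for $Z$ witnessing $\ks(Z)$, together with $N,w,q,D,r,\alpha$ and $a_0,\ldots,a_r$. Its length is $O(\ks(Z)+w\log q)$. It evaluates the chain of maps
\[
Z\mapsto R\mapsto(Q,F_1)\mapsto(Q,F_2)\mapsto(Q,F_4)\mapsto\cdots\mapsto F\mapsto z.
\]
Written out in full, each of these objects has length $2^{O(w\log q)}$.

Each map can be computed in space $(w\log q)^{O(1)}$, given read-only access to its argument. For the first map this is Theorem~\ref{t:linalg}, and the second only selects coefficients. In a doubling, a coefficient of $Q[F_h]$ or of $(\partial_iQ)[F_h]$ is a sum over at most $2^w$ monomials and, for each monomial, at most $N^w$ choices of one term from every factor. Such a sum takes space $O(w\log q)$, and Theorem~\ref{t:linalg} then solves the system. The last map is given by $z_i=\sum_{j=i}^{N-1}a_j\binom ji(-\alpha)^{j-i}$, where the binomial coefficients can be computed from factorials modulo $q$.

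We do not store the intermediate objects. Whenever a map reads a bit of its argument, we recompute that bit from the preceding map. At any moment, at most one call to each of the $O(\log N)$ maps is active, along with at most one call to the program for $Z$. The total space is $O(\ks(Z))+(w\log q)^{O(1)}\log N$. Since $q\le2wN$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:list}]
Keys have length $2e$, where $e=k+\lceil\log n\rceil+2$. Let $w=4e$, let $q$ be the least prime above $wN$, and define $J$ from $z$ as in Lemma~\ref{l:reconstruct}. Take $\ext$ from Theorem~\ref{t:guv} with this $w$ and $n_1=w\lceil\log q\rceil$. Its outputs are keys, and $d=O(\log\kappa)$. The list consists of the keys
\[
\ext(J(\alpha),\sigma),\qquad\alpha\in\F_q,\quad\sigma\in\zo^d.
\]
It has $q2^d\le N\kappa^{O(1)}$ entries and is computable in polynomial time.

Suppose that $|B|\le2^k$, $x\in B$, and no key on the list isolates $x$ in $B$. Call a key \emph{bad} if it does not isolate $x$ in $B$, and let
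\[
Z=\{y\in\F_q^w:\ \ext(y,\sigma)\text{ is bad for every }\sigma\}.
\]
Then $Z$ contains every $J(\alpha)$. At most half of the keys are bad, so Theorem~\ref{t:guv} gives $|Z|<2^w$.

Given $x$, the parameters, and a program for $B$, we can decide membership in $Z$ by going through all $\sigma$ and searching, for each of them, for a string in $B\setminus\{x\}$ that collides with $x$. Since $\ks(B)\ge n$, this shows that $\ks(Z)\le O(\ks(B))+\kappa^{O(1)}$. By Lemma~\ref{l:reconstruct}, a bound of the same form holds for $\ks(z)$. This contradicts~(\ref{e:hard}) if $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $f$ witness $H_1(\epsilon)$. Let $n$ be large and $x\in\an$. Put
\[
k=\lceil\log|\an|\rceil,\qquad\lambda=k+\log n,\qquad
m=\left\lceil\frac{c\log n+(c_0+1)\log\lambda}{\epsilon}\right\rceil,
\]
and let $z=f_m$. Since $m=O(\log n)$, the string $z$ is computable in time $\poly(n)$, and $\kappa=O(\lambda)$. We have $\ks(z)\ge n^c\lambda^{c_0+1}$ and $\ks(\an)=O(n^c)$, and $\lambda$ tends to infinity. So~(\ref{e:hard}) holds for $B=\an$, and some key $\rho$ on the list isolates $x$.

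The program for $x$ contains $k$ and $m$ in self-delimiting form, the position of $\rho$ on the list, and $h_\rho(x)$. On input $v$, it first asks the oracle whether $v\in\an$ and rejects if not. Otherwise it knows $n=|v|$. It computes $z$, the list, and $\rho$, and accepts if $h_\rho(v)$ equals the stored value. It runs in polynomial time and accepts exactly $x$.

The lengths of the last two fields are determined by $n,k,m$, so the program has length $k+m+O(\log\kappa)$ with an absolute constant. For large $n$ we have $\kappa\le\lambda^2$. Substituting the value of $m$ gives the stated excess.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weak}]
Let $A\in\cs_a$. Take $L$ and $b$ from $H_2(\ell)$ for an exponent $c>\max(a,c_0)$, and apply the assumption to the machine of Lemma~\ref{l:table}. For every large $n$ we obtain a string $u$ with $|u|\le b\,\ell(n)$ such that $z=\tau(1^n0u)$ has $\ks(z)=\Omega(n^c)$. Let $x\in\an$ and $k=\lceil\log|\an|\rceil$. The length of $z$ is polynomial in $n$, so $\kappa=O(n)$ and~(\ref{e:hard}) holds for $B=\an$.

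Use the program from the preceding proof, with $u$ stored in place of $m$ and with $z$ computed as $\tau(1^n0u)$. Its length is $k+2|u|+O(\log n)=k+O(\ell(n))$. The last statement of the theorem follows from Lemma~\ref{l:pad}, applied with a rational exponent smaller than $\delta$.
\end{proof}

\section{Lower bounds when the assumptions fail}

We now show that each of the two upper bounds has a converse. The negation of an assumption gives easiness at infinitely many lengths, so the lower bounds hold at infinitely many lengths.

\begin{theorem}\label{t:lowsharp}
\begin{itemize}
\item[(1)] Suppose that $H_1(\epsilon)$ is false, and let $c\ge1$ be an integer. There is $A\in\cs_c$ with $|\an|\le\poly(n)$ such that, for every polynomial $t$ and infinitely many $n$, some $x\in\an$ has
\[
\cd^{t,\an}(x)\ge\log|\an|+\frac c\epsilon\log n-O(\log\log n).
\]
\item[(2)] If $H_1$ is false, some $A\in\cs_1$ is not compressible with excess $O(\log n)$.
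\end{itemize}
\end{theorem}

\begin{theorem}\label{t:lowweak}
Let $\ell$ be admissible and suppose that $H_2(\ell)$ is false. There is $A$ in {\rm PSPACE} such that, for every polynomial $t$ and every constant $C$, there are infinitely many $n$ for which $\log|\an|\ge C\ell(n)$ and some $x\in\an$ has
\[
\cd^{t,\an}(x)\ge2\log|\an|-4.
\]
\end{theorem}

The two proofs use the same finite construction. Identify $\zo^n$ with $\{0,\ldots,2^n-1\}$ and fix a number of steps $T$. The \emph{solo run} of a program $p$ on $y\in\zo^n$ is the computation $U^{\{y\}}(p,y)$, cut off after $T$ steps. A \emph{question} asks either whether the solo run of $p$ on $y$ accepts, or whether it queries a given $y'\in\zo^n$.

\begin{lemma}\label{l:adversary}
Let $n,k,T$ be positive integers, and suppose that $\beta=6k+\lceil\log T\rceil+9$ is at most $n$. There is a set $B=B(n,k,T)\subseteq\zo^n$ with the following properties.
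\begin{itemize}
\item[(1)] $2^k\le|B|\le3\cdot2^k$, and all elements of $B$ are below $2^\beta$.
\item[(2)] For some $x\in B$, every program shorter than $2k$ that accepts $x$ within $T$ steps with oracle $B$ also accepts another string.
\item[(3)] One algorithm, given $n,k,T$, decides membership in $B$ by asking questions with $|p|<2k$ and $y,y'<2^\beta$. It uses space $O(n)$ and time $\poly(n,2^\beta)$, and it respects these bounds even if the answers are wrong.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K=2^k$. In this proof a program is a string shorter than $2k$, so there are fewer than $K^2$ programs. Let $q_1$ be the least prime that is at least $8K^2$, and let $q_2$ be the least prime that is at least $q_1^2K^2T$. By Bertrand's postulate, $q_1\le16K^2$ and $q_2\le2^9K^6T\le2^\beta$.

We first find strings on which the oracle is of no help. Say that $y$ \emph{sees} $y'$ if $y'=y$ or if some solo run on $y$ queries $y'$. Each $y$ sees at most $K^2T$ strings. For random $a,b\in\F_{q_2}$, the numbers
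\[
y_i=(a+bi)\bmod q_2,\qquad0\le i<q_1,
\]
are uniform and pairwise independent. The probability that $y_i$ sees $y_{i'}$ for some $i\ne i'$ is at most $q_1(q_1-1)K^2T/q_2<1$. Fix the first pair $(a,b)$ for which this does not happen. The $y_i$ are then distinct. Moreover, if $B$ is any set of these strings and $y_i\in B$, the first $T$ steps of $U^B(p,y_i)$ coincide with the solo run, for every program $p$.

Next we cover the programs that accept one of these strings. Let $G_p$ be the set of $i\in\F_{q_1}$ such that the solo run of $p$ on $y_i$ accepts, and let $\mu_p=|G_p|/q_1$. Choose $i_0,a',b'\in\F_{q_1}$ independently and uniformly, and let $I=\{a'+b'j:0\le j<K\}$. Call $p$ \emph{exposed} if $i_0\in G_p$ and $I\cap G_p=\emptyset$.

The $K$ points $a'+b'j$ are uniform and pairwise independent. If $\mu_p>0$, Chebyshev's inequality shows that they all miss $G_p$ with probability at most $1/(K\mu_p)$. Hence every program is exposed with probability at most $1/K$, and the expected number of exposed programs is below $K$. We exclude four events:
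\begin{itemize}
\item at least $2K$ programs are exposed (probability at most $1/2$);
\item $G_p=\{i_0\}$ for some $p$ (probability at most $K^2/q_1\le1/8$);
\item $i_0\in I$ (probability at most $K/q_1\le1/16$);
\item $b'=0$ (probability at most $1/32$).
\end{itemize}
These probabilities add up to less than $1$. Fix the first triple $(i_0,a',b')$ that avoids all four events. For each exposed $p$, let $i_p$ be the least element of $G_p\setminus\{i_0\}$. Define $x=y_{i_0}$ and
\[
B=\{x\}\cup\{y_i:i\in I\}\cup\{y_{i_p}:p\text{ is exposed}\}.
\]
Then $K\le|B|\le1+K+(2K-1)$, which gives (1). If $p$ accepts $x$ within $T$ steps with oracle $B$, then $i_0\in G_p$. If $p$ is exposed, it also accepts $y_{i_p}$. Otherwise it accepts $y_i$ for some $i\in I$. In both cases that string differs from $x$, which gives (2).

Finding the primes, the pair, and the triple, and testing membership in $B$, takes a constant number of nested loops with counters of $O(\beta)$ bits. The algorithm rejects if one of its searches fails. This gives (3).
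\end{proof}

A question can be answered in time $\poly(n,T)$. So the elements of $B(n,k,T)$ can be listed in time $\poly(n,2^k,T)$.

\begin{proof}[Proof of Theorem~\ref{t:lowsharp}]
(1) For each $j\ge1$ we define a function $f^j$. Given an input length $m$, set
\[
n=2^{\lceil\epsilon m/c\rceil},\qquad k=m-2\lceil\log m\rceil,\qquad T=n^j.
\]
For fixed $j$ we have $\beta=O(m)$. Hence, for large $m$, we have $\beta\le n$ and $3\beta2^k\le2^m$. For these $m$, the truth table $f^j_m$ lists the elements of $B=B(n,k,T)$ as $\beta$-bit numbers, repeats the last one until there are $3\cdot2^k$ entries, and is padded with zeros. For the other $m$ it is zero. Then $f^j\in\mathrm E$.

Since $H_1(\epsilon)$ is false, $\ks(f^j_m)<2^{\epsilon m}\le n^c$ for infinitely many $m$. Membership in $B$ can be decided by scanning the entries of the table. So for these $m$ we have $\ks(B)=O(\ks(f^j_m)+n)=O(n^c)$. The constant is independent of $j$, because the scan needs only $n,m,k,\beta$ and a program for the table.

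Choose such an $m$ for each $j$, so that the corresponding lengths $n_j$ increase strictly. Let $A$ be the union of the chosen sets. Then $A\in\cs_c$ and $|\an|\le3n^{c/\epsilon}$. For any polynomial $t$ and all large $j$ we have $t(n_j)\le n_j^j$. At $n=n_j$, Lemma~\ref{l:adversary} then gives a string $x\in\an$ with
\[
\cd^{t,\an}(x)\ge2k\ge\log|\an|+k-2.
\]
Finally, $k=(c/\epsilon)\log n-O(\log\log n)$.

(2) Now $H_1(1/j)$ is false for every $j$. Repeat the construction with $c=1$, using $\epsilon=1/j$ at stage $j$, and choose $m$ so large that $k-2\ge(j/2)\log n_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lowweak}]
Let $c\ge1$ be an integer exponent for which $H_2(\ell)$ fails. For each $j\ge1$ we aim to include in $A$ infinitely many of the sets $B(n,j\ell(n),n^j)$. They are defined for all large $n$, because $\ell(n)=o(n)$. With $n,y,y'$ written in binary without leading zeros, each question needed for such a set is a string $u$ of length at most $b_j\ell(n)$, for some constant $b_j$.

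Let $L_j$ consist of the strings $1^{n'}0u$ such that $u$ encodes a question about a length $n\le n'$ whose answer, for $T=n^j$, is yes. Then $L_j\in\mathrm P$. By the choice of $c$, some machine $M_j$ decides $L_j$ and, for infinitely many $n'$, uses space at most $(n')^c$ on all inputs $1^{n'}0u$ with $|u|\le b_j\ell(n')$. Call these values of $n'$ \emph{good for $j$}.

The machine $M_j$ need not be computable from $j$, so we reserve some input lengths for every candidate. On an input of length $n\ge1$, the algorithm for $A$ finds the largest $g$ such that $2^g$ divides $n$. It reads the binary expansion of $g$ as the code of a pair $(j,M)$, where $M$ is a machine. It rejects if $g$ is not such a code, or if $(n,j\ell(n),n^j)$ does not satisfy the hypothesis of Lemma~\ref{l:adversary}. Otherwise it runs the algorithm of that lemma with these parameters. To answer a question $u$, it simulates $M$ on $1^{n'}0u$ for $n'=n,\ldots,2n$ and takes the result of the first run that halts within space $(n')^c$. If there is none, the answer is no. Since $g\le\log n$, each simulation, with a counter to detect loops, takes space $O(n^{c+1})$. Thus $A\in\mathrm{PSPACE}$.

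Fix $j\ge C$ such that $t(n)\le n^j$ for large $n$, and let $g$ be the code of $(j,M_j)$. For every large $n'$ that is good for $j$, the interval $[n'/2,n']$ contains an odd multiple $n$ of $2^g$. At this length every question is answered by a completed run of $M_j$, since $\ell(n)\le\ell(n')$. All completed runs of $M_j$ are correct. Hence $\an=B(n,k,n^j)$ with $k=j\ell(n)$. By Lemma~\ref{l:adversary}, $\log|\an|\ge k\ge C\ell(n)$, and some $x\in\an$ has $\cd^{t,\an}(x)\ge2k\ge2\log|\an|-4$.
\end{proof}

Together, the upper and lower bounds give the promised characterization.

\begin{corollary}\label{c:equiv}
For every admissible $\ell$, the following are equivalent.
\begin{itemize}
\item[(a)] $H_2(\ell)$ holds.
\item[(b)] Every set in {\rm PSPACE/poly} is compressible with excess $O(\ell(n))$.
\item[(c)] For every $A$ in {\rm PSPACE} there are $\eta>0$ and a polynomial $t$ such that $\cd^{t,\an}(x)\le(2-\eta)\log|\an|+O(\ell(n))$ for all large $n$ and all $x\in\an$.
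\end{itemize}
For $\ell(n)=\lceil\log n\rceil$ they are equivalent to $H_1$. For $\ell(n)=\lceil n^\delta\rceil$, with $\delta\in(0,1)$ rational, they are equivalent to $H_3$.
\end{corollary}

\begin{proof}
Theorem~\ref{t:weak} shows that (a) implies (b), and (b) gives (c) with $\eta=1$. If (a) is false, take $A$ from Theorem~\ref{t:lowweak}. The bound in (c) would give $\eta\log|\an|\le O(\ell(n))+4$ at the lengths provided by that theorem, which is impossible for large $C$. So (c) implies (a). For $\ell(n)=\lceil\log n\rceil$, Theorems~\ref{t:sharp} and~\ref{t:lowsharp}(2) show that (b) is equivalent to $H_1$. The last statement is Lemma~\ref{l:pad}.
\end{proof}

\noindent\textbf{Remark.} Suppose that $H_1$ holds, and let $\epsilon^*\in(0,1]$ be the supremum of the $\epsilon$ for which $H_1(\epsilon)$ holds. Consider the numbers $\gamma$ such that every $A\in\cs_c$ with $|\an|\le2^{n^{o(1)}}$ is compressible with excess $\gamma\log n$. By Theorems~\ref{t:sharp} and~\ref{t:lowsharp}(1), their infimum is exactly $c/\epsilon^*$.

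\section{Compression of sets in NP/poly}

Lemma~\ref{l:adversary} also identifies the right assumption for NP/poly. For this class, \cite{VZ13} assumes hardness against circuits with SAT gates. That hardness against nondeterministic circuits suffices is a direct application of a theorem of Miltersen and Vinodchandran~\cite{MV05}. Our contribution is the converse.

\begin{theorem}
Every set in {\rm NP/poly} is compressible with excess $O(\log n)$ if and only if there are $f\in\mathrm E$ and $\epsilon>0$ such that $f_m$ requires nondeterministic circuits of size $2^{\epsilon m}$ for all large $m$.
\end{theorem}

\begin{proof}
Suppose that such an $f$ exists. By~\cite{MV05}, one can compute from $1^s$, in polynomial time, a list of $s$-bit strings with the following property: any nondeterministic circuit of size $s$ that accepts at most half of all inputs rejects some string on the list. Let $A$ be in NP/poly, $x\in\an$, and $k=\lceil\log|\an|\rceil$. The keys that fail to isolate $x$ in $\an$ are accepted by a nondeterministic circuit of size $\poly(n)$, which guesses a colliding string and a witness of its membership in $A$. So, for a suitable $s=\poly(n)$, a prefix of some string on the list is an isolating key. The program in the proof of Theorem~\ref{t:sharp}, used with this list, has excess $O(\log n)$.

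Now suppose that no such $f$ exists. Follow the proof of Theorem~\ref{t:lowsharp}(2), but write each bit of the list of elements together with its complement. The table still fits, since $6\beta2^k\le2^m$ for large $m$. For infinitely many $m$, the function $f^j_m$ has a nondeterministic circuit of size below $2^{m/j}\le n$. To verify that $v\in B$, check that $v<2^\beta$, guess an entry of the list, and certify each of its $\beta$ bits by showing that the appropriate position of the table holds a $1$. This gives a nondeterministic circuit for $B$ whose size is bounded by a polynomial in $n$ independent of $j$. The resulting language is in NP/poly and is not compressible with excess $O(\log n)$.
\end{proof}

\end{document}
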